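# The Exact Exponent for Transferring Pretraining Risk to Unseen Tasks in In-Context Learning on Binary Markov Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor pretrained on $K$ uniformly random binary Markov chains to excess risk $\epsilon$ is known to have squared distance $O(\epsilon)$ from the finite-prior Bayes predictor on regular unseen prompts of length $n$, provided $n\log n\lesssim K$. A prompt is regular if both states are frequent and its empirical transition probabilities lie in $[\eta,1-\eta]$. We determine how far this guarantee extends. For large $n$ and $K$, with high probability over the tasks, the largest squared distance compatible with excess risk $\epsilon$ is, up to constants,
$$\frac{\epsilon^{\beta}}{(1+\beta\log(1/\epsilon))^{2(1-\beta)}},\qquad \frac1\beta=1+\frac{n}{4\pi\eta(1-\eta)K},$$
as long as $\epsilon^\beta\ge K^{-1+\kappa}$ for a fixed $\kappa>0$. The $O(\epsilon)$ bound holds for all predictors exactly when $n\log n=O(K)$, so it fails at every fixed ratio $n/K$. Vanishing excess risk nevertheless forces vanishing error on a much longer range, exactly when $n=o(K\log(1/\epsilon))$. Two-layer transformers of polynomial width attain the lower bounds. For an explicit frozen transformer whose readout is trained by population gradient flow, the $O(\epsilon)$ bound has a sharp threshold at $n/K=4\pi\eta(1-\eta)$.

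## 1 Introduction

In-context learning (ICL) is often explained as Bayesian inference under the pretraining prior (Xie et al., 2022). The Bayes predictor minimizes the pretraining loss, so a model with nearly minimal loss should resemble it. However, loss is measured on pretraining tasks, while ICL is tested on new ones. When the pretraining tasks are finite in number, trained transformers can depart visibly from the Bayes predictor, both in regression (Raventós et al., 2023) and on Markov data (Park et al., 2025; Gibson et al., 2026).

Anonymous (2026) made the Bayesian explanation quantitative for $K$ random binary Markov chains. Their Theorem 3.4 shows that, with probability $1-\delta$, the root mean squared distance to the finite-prior Bayes predictor on regular unseen prompts satisfies
$$\mathrm{RMSE}_n\le c_2\sqrt{\text{excess risk}}\qquad\text{if}\qquad \frac nK\le\frac1{c_1\log(12n^2/\delta)}.\tag{1}$$
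This condition forces $n/K\to0$ as $n$ grows, whereas their experiments reach $n/K=64$. They observe deviations that grow with the ratio, and suggest poor coverage of test prompts as a cause. It remained unknown whether the logarithm in (1) is needed and what replaces the square root at larger ratios.

We answer both questions by computing how much test mass falls in the gaps of the random task family. Appendix A discusses related work.

**Our contributions.** All results concern regular prompts and large $n$ and $K$, and hold with high probability over the tasks.

- **The optimal guarantee at every ratio.** We find the worst-case squared error up to constants, down to the scale $K^{-1+\kappa}$ (Theorem 3.2). Its exponent in the excess risk varies continuously with $n/K$.
- **The exact range of validity.** The logarithm in (1) cannot be removed (Theorem 3.3). Without a prescribed rate, agreement with Bayes is guaranteed precisely for $n=o(K\log(1/\epsilon))$ as $\epsilon\to0$ (Corollary 3.4).
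- **A threshold for a trained model.** For a frozen two-layer transformer with a readout trained by population gradient flow, the square-root bound holds throughout training at ratios below $4\pi\eta(1-\eta)$. At larger ratios it fails by a power of $K$ (Theorem 3.5).

**Notation.** We write $\mathrm{kl}(x,y)$ for the KL divergence between Bernoulli laws and $\sigma$ for the logistic function. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the fixed parameters $\eta,\gamma,\boldsymbol\mu,\kappa$ (and on $\lambda$ in Theorem 3.5). *With high probability* (w.h.p.) means with probability at least $1-K^{-c}$ over the tasks, for each $n\ge n_0$ and $K\ge K_0$, where $n_0,K_0$ are such constants. No relation between $n$ and $K$ is assumed unless stated.

## 2 Problem Setup

We use the model of Anonymous (2026).

**Markov tasks.** A task $\xi=(p,q)\in(0,1)^2$ is the chain on $\{0,1\}$ that moves $0\to1$ with probability $p$ and $1\to0$ with probability $q$. Its initial law $\boldsymbol\mu$ is fixed and has full support. The pretraining tasks $\xi_1,\dots,\xi_K$ are i.i.d. uniform.

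Let $\rho_K$ and $\rho_{\rm unif}$ be the laws of a prompt $s=s_{1:n}$ when its task is uniform on $\{\xi_k\}$ and on $(0,1)^2$, respectively. The corresponding conditional probabilities that $s_{n+1}=1$ are the Bayes predictors $f_K^*(s)$ and $f^*_{\rm unif}(s)$.

**Pretraining.** A predictor $f$ maps prompts to $(0,1)$. The objective $\mathcal L_K(f)$ is its population cross-entropy on the pretraining tasks, averaged over prompt lengths $\hat T,\dots,T-1$. For $n$ in this range, the excess risk at length $n$ is
$$\epsilon(f)=\mathbb E_{s\sim\rho_K}\,\mathrm{kl}(f_K^*(s),f(s)).$$

**In-context evaluation.** Let $N_{ij}$ count the transitions $i\to j$ in $s$. Put $N_i=N_{i0}+N_{i1}$, $\hat p=N_{01}/N_0$ and $\hat q=N_{10}/N_1$. Then $f^*_{\rm unif}(s)=(N_{s_n1}+1)/(N_{s_n}+2)$.

Fix $\eta,\gamma\in(0,1/2)$. A prompt is *regular* if $\hat p,\hat q\in[\eta,1-\eta]$ and $N_0/(n-1)\in[\gamma,1-\gamma]$. Let $\nu$ be $\rho_{\rm unif}$ conditioned on regularity. The square of the error in (1) is
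$$\mathcal M(f)=\mathbb E_{s\sim\nu}\,(f(s)-f_K^*(s))^2.$$

## 3 Main Results

Section 3.1 defines the quantities we compute. Section 3.2 treats arbitrary predictors, and Section 3.3 treats a trained one.

### 3.1 Preliminary Setup

The best guarantee that excess risk can provide, and the best constant in a linear guarantee, are
$$W(\epsilon)=\sup_{f:\ \epsilon(f)\le\epsilon}\mathcal M(f),\qquad \Gamma=\sup_{f:\ \epsilon(f)>0}\frac{\mathcal M(f)}{\epsilon(f)}.$$
Both depend on the sampled tasks. Define
$$\lambda_*=4\pi\eta(1-\eta),\qquad \theta=\frac{\lambda_*K}{n},\qquad \beta=\frac{\theta}{1+\theta}.$$
The *type* of a prompt is $\tau=(s_n,N_{00},N_{01},N_{10},N_{11})$. It determines $n$, $s_1$ and both Bayes predictions.

**Lemma 3.1.** *There is a two-layer, single-head transformer of width $O(T^3)$, with the architecture of Anonymous (2026, Appendix B) and independent of the tasks, whose final representation contains the one-hot encoding of the type of every prompt shorter than $T$. A logistic readout with weights $v$ then outputs $\sigma(v_\tau)$.*

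The construction is in Appendix B.

### 3.2 Analysis of the Worst-Case Deviation from Bayes

**Theorem 3.2.** *Fix $\kappa\in(0,1)$. W.h.p., simultaneously for all $\epsilon\in(0,1]$ with $\epsilon^\beta\ge K^{-1+\kappa}$,*
$$W(\epsilon)\asymp\frac{\epsilon^\beta}{(1+\beta\log(1/\epsilon))^{2(1-\beta)}}.\tag{2}$$
*The same holds if distance is measured to $f^*_{\rm unif}$ instead of $f^*_K$.*

The next theorem covers all smaller excess risks.

**Theorem 3.3.** *Fix $\kappa\in(0,1)$. W.h.p.,*
$$cK^{(1-\kappa)/\theta}\le\Gamma\le CK^{(1+\kappa)/\theta},$$
*and $c\,\epsilon K^{(1-\kappa)/\theta}/\log^2K\le W(\epsilon)\le\Gamma\epsilon$ whenever $\epsilon^\beta<K^{-1+\kappa}$.*

**Corollary 3.4.** *Let $K\to\infty$, with $n\ge n_0$ and $\epsilon\in(0,1]$ depending on $K$. Then $W(\epsilon)\to0$ in probability if and only if*
$$\frac{\log(1/\epsilon)}{1+n/K}\to\infty.$$

The proofs are in Appendix D.1. Each lower bound is attained by the transformer of Lemma 3.1 with a suitable readout. We note three consequences.

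- **The logarithm in (1) is necessary.** The constant $\Gamma$ stays bounded exactly when $n\log K=O(K)$, which is equivalent to $n\log n=O(K)$. At any fixed ratio $n/K=\lambda>0$, it equals $K^{\lambda/\lambda_*+o(1)}$.
- **The guarantee degrades continuously.** In the range of Theorem 3.2, the optimal RMSE exponent is $\beta/2$. The experiments of Anonymous (2026) use $\eta=0.1$, so $\lambda_*\approx1.13$. The exponent is then about $0.41$, $0.27$ and $0.11$ at ratios $1/4$, $1$ and $4$.
- **Regularity is essential.** The unconditioned test error is at least $c\mathcal M(f)$ for each $\eta$, and $\lambda_*\to0$ as $\eta\to0$. At a fixed ratio, it therefore admits no bound $C\epsilon^a$ with $a>0$ and $C$ independent of $K$.

**Takeaway:** The ratio $n/K$ sets the exponent with which pretraining risk transfers. The longest certified prompt grows only logarithmically in $1/\epsilon$.

### 3.3 When Does a Trained Model Obey the Square-Root Bound?

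The predictors behind these lower bounds are chosen adversarially. We now show that training also violates the square-root bound, although only above a critical ratio.

Freeze the transformer of Lemma 3.1 and train its readout by
$$\frac{dv}{dU}=-n^2(T-\hat T)\,\nabla_v\mathcal L_K,\qquad v(0)=0.$$
The prefactor only sets the unit of time. Let $f_U$ be the predictor at time $U$.

**Theorem 3.5.** *Fix $\lambda>0$ and $\kappa\in(0,1)$, and let $n=\lceil\lambda K\rceil$. The following hold w.h.p.*

*(i) For $1\le U\le K^{(1-\kappa)/\theta}$,*
$$\mathcal M(f_U)\asymp\frac{U^{-\theta}}{(1+\log U)^2},\qquad cU^{-1-\kappa}\le\epsilon(f_U)\le\frac{16}U.$$

*(ii) If $\lambda<\lambda_*$, then $\mathcal M(f_U)\le C\epsilon(f_U)$ for every $U\ge0$.*

*(iii) If $\lambda>\lambda_*$, then at $U=K^{(1-\kappa)/\theta}$,*
$$\mathcal M(f_U)\ge c\,\frac{K^{(1-\kappa)(\lambda/\lambda_*-1)}}{\log^2K}\,\epsilon(f_U).$$

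The proof is in Appendix D.2.

**Takeaway:** During the period in (i), this model's excess risk decays at nearly the same rate at every ratio. Its error on unseen tasks decays with exponent $\lambda_*K/n$.

## 4 Conclusion

For random binary Markov tasks, we determined what pretraining excess risk implies on regular unseen prompts. The condition in (1) has the optimal order, and beyond it the square root gives way to an explicit smaller power. A stronger guarantee must use more about the model than its excess risk. Our trained example has hand-built features, polynomial width and access to the population loss. Whether small transformers trained end to end show the same exponents remains open.

# Appendices

Write $\ell=\log K$ and $\psi(y)=e^{-y}(1+y)^{-2}$. We repeatedly use
$$e^{-3h}\psi(y)\le\psi(y+h)\le e^{-h}\psi(y)\qquad(y,h\ge0)\tag{3}$$
and the standard bounds
$$2(x-y)^2\le\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}.\tag{4}$$

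## A Related Work

**From pretraining risk to test error.** The closest work is Anonymous (2026). Their Proposition D.2 bounds the test error through the tail of $\rho_{\rm unif}/\rho_K$, and they control this tail only under the condition in (1).

For regression, Ma et al. (2025) bound the corresponding squared error by a multiple of $\sqrt{(1+\chi^2)\epsilon}$, where $\chi^2$ compares the test and pretraining priors. That divergence is infinite here. Applied to the prompt laws instead, such a bound has exponent $1/2$. Theorem 3.2 improves this exponent at fixed ratios below $\lambda_*$, and shows that above $\lambda_*$ it cannot hold with a bounded constant. Wakayama and Suzuki (2025) control the gap to Bayes under Wasserstein shifts for a class of simplified transformers.

**Transfer moduli.** The function $W$ is an analogue of the weak modulus of transfer (Hanneke and Kpotufe, 2024), and $1/\beta$ plays the role of the transfer exponent (Hanneke and Kpotufe, 2019). Covariate-shift theory derives rates from assumed coverage exponents (Kpotufe and Martinet, 2018; Zamolodtchikov, 2026). We compute the exponent that random task sampling produces.

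**Techniques.** Moment bounds for uncovered regions, and the logarithmic cost of complete coverage, are classical (Janson, 1986; Hall, 1988). The sum $S_\tau$ below is a finite analogue of a generalized Dickman variable (Penrose and Wade, 2004). Power laws caused by learning rare inputs last appear in Hutter (2021) and Kunstner and Bach (2025). Computing transition statistics by first attending to the previous token follows Edelman et al. (2024) and Rajaraman et al. (2024).

## B Transformer Construction

*Proof of Lemma 3.1.* Each layer has residual softmax attention, with relative positional encodings in keys and values, followed by a residual ReLU block. Embed token $s_i$ as $(1,s_i,0,\dots,0)$. The constant coordinate supplies biases, and each block writes into unused coordinates.

In the first layer, use the positional keys to give offset one the score $\log(3T)$ and all other offsets the score zero. Take the tokens as values. The output $y_i$ satisfies $|y_i-s_{i-1}|\le1/4$ for $i\ge2$, and $y_1=s_1$. Let
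$$\chi(z)=2\,\mathrm{ReLU}(z-1/4)-2\,\mathrm{ReLU}(z-3/4).$$
The ReLU block computes $\chi(s_i-y_i)$ and $\chi(y_i-s_i)$. These are the indicators of the transitions $0\to1$ and $1\to0$ into position $i$.

The second layer attends uniformly, with a positional value marking offset zero. At position $n$ it outputs $(\sum_{i\le n}s_i,N_{01},N_{10},1)/n$. This vector together with $s_n$ is in bijection with the type. A generic linear functional $\zeta$ of these five coordinates takes distinct values $\zeta_\tau$ on the finitely many types, with gaps at least some $\Delta>0$. The indicator of $\tau$ is
$$\Delta^{-1}\big[\mathrm{ReLU}(\zeta-\zeta_\tau+\Delta)-2\,\mathrm{ReLU}(\zeta-\zeta_\tau)+\mathrm{ReLU}(\zeta-\zeta_\tau-\Delta)\big].$$
A type of length $n$ is determined by $(s_1,s_n,N_0,N_{01})$, so there are at most $4n^2$ of them. The total width is $O(T^3)$. □

## C Characterization of Prompt Coverage

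Let $\mathcal T$ be the set of regular types of length $n$, and write $x_\tau=(\hat p,\hat q)$. For $\xi=(p,q)$, define
$$H_\tau(\xi)=N_0\mathrm{kl}(\hat p,p)+N_1\mathrm{kl}(\hat q,q),\qquad S_\tau=\sum_{k=1}^Ke^{-H_\tau(\xi_k)},\qquad L_\tau=\frac{\rho_K(\tau)}{\rho_{\rm unif}(\tau)}.$$
Thus $e^{-H_\tau}$ is the likelihood divided by its maximum. We use two facts from Anonymous (2026).

- **(F1)** (Their Lemma C.3.) On $\mathcal T$, $\int e^{-H_\tau(\xi)}d\xi\asymp1/n$. Consequently $L_\tau\asymp S_\tau/\theta$.
- **(F2)** (Their Section D.3.) If $K\ge c_1n\log(12n^2/\delta)$, then with probability at least $1-\delta$ every $\tau\in\mathcal T$ has $L_\tau\ge1/2$ and $|f_K^*(\tau)-f^*_{\rm unif}(\tau)|^2\le C\log(12n^2/\delta)/K$.

This section proves the following.

**Proposition C.1.** *Fix $\kappa\in(0,1)$. There is a constant $B$ such that w.h.p.:*

*(i) $\min_{\mathcal T}L_\tau\ge cK^{-(1+\kappa)/\theta}$.*

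*(ii) $\max_{\mathcal T}|f_K^*-f^*_{\rm unif}|\le C\ell^{3/2}K^{-1/2}$. In particular, $f_K^*\in[\eta/2,1-\eta/2]$ on $\mathcal T$.*

*(iii) Whenever $0\le\theta t\le(1-\kappa)\ell$,*
$$\nu(L\le e^{-t}/B)\le B\psi(\theta t),\qquad \nu(L\le Be^{-t})\ge\psi(\theta t)/B.$$

### C.1 Geometry of Regular Prompts

Let $A=\{(p,q)\in[\eta,1-\eta]^2:\gamma\le q/(p+q)\le1-\gamma\}$. This is a convex polygon with $o=(1/2,1/2)$ in its interior.

**Lemma C.2.** *For $n\ge n_0$, we have $\rho_{\rm unif}(\tau)\asymp\nu(\tau)\asymp n^{-2}$ on $\mathcal T$. Moreover, $\nu(|x_\tau-x|\le r)\le Cr^2$ for all $x$ and all $r\ge1/n$. This mass is at least $cr^2$ if $C/n\le r\le1$ and $x\in A\cup\{x_{\tau'}:\tau'\in\mathcal T\}$.*

*Proof.* Since $|N_0\hat p-N_1\hat q|=|N_{01}-N_{10}|\le1$,
$$\frac{N_0}{n-1}=\frac{\hat q}{\hat p+\hat q}+O(1/n),\tag{5}$$
with no error when $s_1=s_n$. Thus, when $x_\tau$ ranges over a disc of radius $r\ge1/n$, each of $N_0$ and $N_{01}$ takes $O(nr)$ values. The disc contains $O(n^2r^2)$ regular types.

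For the lower count, (5) shows that moving any $x_{\tau'}$ a distance $O(1/n)$ toward $o$ brings it into $A$. By convexity, the intersection of $A$ with the disc of radius $r$ about $x$ therefore contains a disc of radius $cr$.

Every integer pair with $0<N_{01}<\min(N_0,n-1-N_0)$ defines a type with $s_1=s_n=0$, and this type is regular exactly when $x_\tau\in A$. In the coordinates $(a,b)=(N_0,N_{01})/(n-1)$, we have $x_\tau=(b/a,b/(1-a))$. This map has the smooth inverse $(p,q)\mapsto(q,pq)/(p+q)$, so it is bi-Lipschitz over $A$. Counting lattice points gives at least $cn^2r^2$ regular types. In particular, $|\mathcal T|\asymp n^2$.

It remains to compute the mass of a type. A regular prompt ending in $0$ has $N_{01}+1$ runs of zeros and $N_{10}$ runs of ones. Distributing the repeated tokens among the runs (cf. Whittle, 1955) shows that its type contains $\hat q\binom{N_0}{N_{01}}\binom{N_1}{N_{10}}$ prompts. The Beta integral then gives
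$$\rho_{\rm unif}(\tau)=\frac{\mu_{s_1}\hat q}{(N_0+1)(N_1+1)}\asymp n^{-2}.$$
For prompts ending in $1$, replace $\hat q$ by $\hat p$. Hence $\rho_{\rm unif}(\mathcal T)\asymp1$, and all claims follow. □

Since $\mathbb E_\nu L=\rho_K(\mathcal T)/\rho_{\rm unif}(\mathcal T)$ is bounded, Markov's inequality gives, for every task family,
$$\nu(L\le C)\ge1/2.\tag{6}$$

Next we measure the sublevel sets of $H_\tau$. By (4),
$$H_\tau(\xi)\ge cn|\xi-x_\tau|^2.\tag{7}$$
Taylor's theorem gives $\mathrm{kl}(\hat p,p)=(p-\hat p)^2/(2z(1-z))$ for some $z$ between $p$ and $\hat p$. With (5), this yields, for $|\xi-x_\tau|\le\eta/2$,
$$H_\tau(\xi)=\big(1+O(|\xi-x_\tau|+1/n)\big)\,n\,Q_{x_\tau}(\xi-x_\tau),\tag{8}$$
where
$$Q_{(p,q)}(h)=\frac{1}{2(p+q)}\left(\frac{q\,h_1^2}{p(1-p)}+\frac{p\,h_2^2}{q(1-q)}\right).$$
The ellipse $\{Q_{(p,q)}\le1\}$ has area
$$g(p,q)=2\pi(p+q)\sqrt{(1-p)(1-q)}.$$
Put $\theta_\tau=Kg(x_\tau)/n$. By (7) and (8), for $0<u\le cn$ the set $\{H_\tau\le u\}$ lies between two dilates of this ellipse, and
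$$K\cdot\mathrm{area}\{H_\tau\le u\}=\theta_\tau u\,\big(1+O(\sqrt{u/n}+1/n)\big).\tag{9}$$

The constant $\lambda_*$ is the minimum of $g$, as the next lemma shows.

**Lemma C.3.** *Let $a_-=(\eta,\eta)$ and $a_+=(1-\eta,1-\eta)$. On $[\eta,1-\eta]^2$,*
$$g(x)-\lambda_*\asymp\min\{|x-a_-|,|x-a_+|\}.$$

*Proof.* We have $g(a_\pm)=\lambda_*$, and $g$ is Lipschitz on the square. This gives the upper bound.

Cut the square along its diagonals. Each triangle has one vertex $a\in\{a_-,a_+\}$. At its other two vertices, $g$ equals $\pi$ and $2\pi\sqrt{\eta(1-\eta)}$, and both values exceed $\lambda_*$. Since $\log g$ is concave, it dominates its affine interpolant on the triangle. Hence $\log g(x)\ge\log\lambda_*+c|x-a|$ there. □

### C.2 A Laplace Transform of the Coverage

Let $\mathcal C=\{\tau\in\mathcal T:|x_\tau-a_-|\le(1/2-\eta)/2\}$. For $\mathcal S\in\{\mathcal T,\mathcal C\}$, define
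$$\Lambda_{\mathcal S}(t)=\sum_{\tau\in\mathcal S}\nu(\tau)\exp(-e^tS_\tau).$$
Let $X_\tau(t)$ be $\exp(-e^tS_\tau)$ with the tasks satisfying $H_\tau(\xi_k)>t+\ell$ omitted from $S_\tau$. Put $\Phi_{\mathcal S}(t)=\sum_{\mathcal S}\nu(\tau)X_\tau(t)$. The omitted tasks contribute at most $1$ to $e^tS_\tau$, so
$$\Lambda_{\mathcal S}(t)\le\Phi_{\mathcal S}(t)\le e\Lambda_{\mathcal S}(t).\tag{10}$$

**Lemma C.4.** *If $K\ge K_0$, $\theta\le\ell^2$ and $0\le\theta t\le\ell^3$, then*
$$\mathbb E\Phi_{\mathcal S}(t)=e^{O(1+\theta)}\psi(\theta t),\qquad \mathrm{Var}\,\Phi_{\mathcal S}(t)\le\frac{C\ell^3}{K}\,\mathbb E\Phi_{\mathcal S}(t).$$

*Proof.* The assumptions give $n\ge\lambda_*K/\ell^2$ and $(t+\ell)/n\le C\ell^3/K$. By (7), the set $\{H_\tau\le t+\ell\}$ lies within distance
$$r_0=C\ell^{3/2}K^{-1/2}\ge1/n$$
of $x_\tau$.

Let $\varphi(u)=(1-\exp(-e^{t-u}))\mathbb I\{u\le t+\ell\}$. Then $X_\tau=\prod_k(1-\varphi(H_\tau(\xi_k)))$, so
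$$\mathbb EX_\tau=(1-m_\tau)^K,\qquad m_\tau=\int\varphi(H_\tau(\xi))\,d\xi.$$
The function $\varphi$ is nonincreasing, so it is a positive mixture of indicators of intervals $[0,u]$ with $u\le t+\ell$. Also $|\int_0^\infty\varphi-t|\le1$. Thus (9) gives
$$Km_\tau=\theta_\tau(t+O(1))(1+O(r_0))=\theta_\tau t+O(1+\theta).$$
Since $Km_\tau^2=O(\ell^6/K)$, we obtain $\mathbb EX_\tau=e^{-\theta_\tau t+O(1+\theta)}$.

Put $y=\theta t$, so that $\theta_\tau t=yg(x_\tau)/\lambda_*$. We claim that $\sum_{\mathcal S}\nu(\tau)e^{-\theta_\tau t}\asymp\psi(y)$. By Lemmas C.2 and C.3, the types within $c/(1+y)$ of $a_-$ contribute at least $c\psi(y)$. This radius exceeds $C/n$ because $y\le\ell^3$. The upper bound is trivial for $y\le1$. For $y>1$, summing over annuli of width $1/y$ about $a_\pm$ gives at most
$$Ce^{-y}\sum_{j\ge0}\frac{(j+1)^2}{y^2}e^{-cj}\le C\psi(y).$$
This proves the formula for the mean.

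If $|x_\tau-x_{\tau'}|>2r_0$, then $\varphi\circ H_\tau$ and $\varphi\circ H_{\tau'}$ have disjoint supports. In that case,
$$\mathbb EX_\tau X_{\tau'}=(1-m_\tau-m_{\tau'})^K\le\mathbb EX_\tau\,\mathbb EX_{\tau'}.$$
For each $\tau$, the remaining $\tau'$ have $\nu$-mass at most $Cr_0^2$, and each has covariance at most $\mathbb EX_\tau$ with $X_\tau$. Summing proves the variance bound. □

**Lemma C.5.** *There is a constant $C_0$, and for each $\kappa\in(0,1)$ a constant $c_\kappa>0$, with the following property. If $\theta\le c_\kappa\ell$, then w.h.p., for $\mathcal S\in\{\mathcal T,\mathcal C\}$ and all $t$ with $0\le\theta t\le(1-\kappa)\ell$,*
$$e^{-C_0(1+\theta)}\psi(\theta t)\le\Lambda_{\mathcal S}(t)\le e^{C_0(1+\theta)}\psi(\theta t).$$

*Proof.* Consider $t=j/\theta$ for integers $0\le j\le\lceil(1-\kappa)\ell\rceil$. For small $c_\kappa$ and large $K$, Lemma C.4 gives $\mathbb E\Phi_{\mathcal S}(t)\ge K^{-1+\kappa/2}$ at these points. By Chebyshev's inequality and a union bound, all these values of $\Phi_{\mathcal S}$ are within a factor $2$ of their means, except with probability $C\ell^4K^{-\kappa/2}$. Apply (10), and pass to intermediate $t$ using (3) and the monotonicity of $\Lambda_{\mathcal S}$. □

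### C.3 Proof of Proposition C.1

If $\theta>\ell^2$, parts (i) and (ii) follow from (F2) with $\delta=1/K$. We therefore assume $\theta\le\ell^2$ for these two parts.

**(i)** We show that one poorly covered type forces many others. Choose $t$ with $\theta t=(1+\kappa/2)\ell+C_1\theta$. For a large constant $C_1$, Lemma C.4 gives
$$\mathbb E\Phi_{\mathcal T}(t)\le Ce^{-\theta}K^{-1-\kappa/2}.$$
Let $r=K^{-1/2-\kappa/8}$, so that $\max(r_0^2,C/n)\le r\le r_0$. Suppose that $|x_\tau-x_{\tau'}|\le r$ and $H_{\tau'}(\xi)\le t+\ell$. Then $\xi$ is within $2r_0$ of both points. The coefficients of $Q_x$ are Lipschitz in $x$, so (8) gives
$$|H_\tau(\xi)-H_{\tau'}(\xi)|\le Cn(r_0^3+r_0r)\le\frac{C\ell^{3/2}K^{-\kappa/8}}\theta\le\frac1\theta.$$
It follows that $X_{\tau'}(t)\ge\exp(-e^{t+1/\theta}S_\tau)$.

If some $\tau$ has $S_\tau\le\theta e^{-t-1/\theta}$, Lemma C.2 therefore gives $\Phi_{\mathcal T}(t)\ge cr^2e^{-\theta}$. By Markov's inequality, this has probability at most $CK^{-\kappa/4}$. Outside this event, (F1) gives, for all $\tau\in\mathcal T$,
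$$L_\tau\ge ce^{-t-1/\theta}\ge c'K^{-(1+\kappa)/\theta}.$$

**(ii)** Outside the same event, $S_\tau\ge e^{-t-2/\theta}$, because $\theta\ge e^{-1/\theta}$. Task $k$ has posterior weight $e^{-H_\tau(\xi_k)}/S_\tau$. Hence the tasks with $H_\tau>t+2/\theta+2\ell$ have total weight at most $1/K$. By (7), all other tasks lie within $Cr_0$ of $x_\tau$.

So $f_K^*$ is within $Cr_0$ of $N_{s_n1}/N_{s_n}$, while $f^*_{\rm unif}$ is within $C/n$ of it. The last assertion of (ii) holds because $f^*_{\rm unif}\in[\eta,1-\eta]$ on $\mathcal T$.

**(iii)** Let $c_0=\min\{c_{\kappa/2},\,\kappa/(2C_0+2)\}$. If $\theta>c_0\ell$, then $t\le1/c_0$, and (i) bounds $L$ below by a constant. For large $B$, the first event in (iii) is empty, and the second inequality follows from (6).

Now let $\theta\le c_0\ell$, and apply Lemma C.5 with $\kappa/2$. Its range contains every argument of $\Lambda=\Lambda_{\mathcal T}$ used below. With $t_1=t+C_0+1$, Markov's inequality and (3) give
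$$\nu(S\le\theta e^{-t_1})\le e^\theta\Lambda(t_1)\le e^{C_0}\psi(\theta t).$$
By (F1), this proves the first inequality.

For the second, put $t_2=t+1/\theta-C_0-3$. If $t_2<0$, then $t\le C_0+3$ and (6) suffices. Otherwise, let $b=(2C_0+3)(1+\theta)$. Splitting according to whether $e^{t_2}S\le b$ gives
$$\Lambda(t_2+1)\le\nu(S\le be^{-t_2})+e^{-b}\Lambda(t_2).$$
By Lemma C.5 and (3), the last term is at most $e^{-3}\Lambda(t_2+1)$. Therefore
$$\nu(S\le be^{-t_2})\ge\tfrac12e^{-C_0-(C_0+3)\theta}\psi(\theta t_2)\ge\tfrac12e^{-C_0}\psi(\theta t+1)\ge c\psi(\theta t).$$
On this set of types, (F1) gives $L\le C(1+1/\theta)e^{-1/\theta}e^{-t}\le Ce^{-t}$. □

## D Proofs in Section 3

### D.1 Proofs of Theorems 3.2 and 3.3 and Corollary 3.4

We work on the event of Proposition C.1. The upper bound in the next lemma is Proposition D.2 of Anonymous (2026).

**Lemma D.1.** *For all $z,\epsilon>0$,*
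$$c\min\{\nu(L\le z),\epsilon/z\}\le W(\epsilon)\le C\epsilon/z+\nu(L<z).$$
*Moreover, $\Gamma\asymp1/\min_{\mathcal T}L_\tau$.*

*Proof.* By (4) and Lemma C.2, $\epsilon(f)\ge c\,\mathbb E_\nu[L(f-f_K^*)^2]$. Splitting $\mathcal M(f)$ according to whether $L\ge z$ gives the upper bound.

For the lower bound, suppose that $G=\{\tau\in\mathcal T:L_\tau\le z\}$ is nonempty. Let $f=f_K^*+h\mathbb I_G$ with $0<h\le\eta/4$. By Proposition C.1(ii), $f$ is a function of the type with values in $(0,1)$, so Lemma 3.1 realizes it. By (4),
$$\mathcal M(f)=h^2\nu(G),\qquad \epsilon(f)\le Czh^2\nu(G).$$
Choose $h^2=\min\{\eta^2/16,\ \epsilon/(Cz\nu(G))\}$. Taking $z=\min_{\mathcal T}L_\tau$ in both arguments gives the claim about $\Gamma$. □

*Proof of Theorem 3.2.* Let $t\ge0$ solve $e^{-t}\psi(\theta t)=\epsilon$. Put $y=\theta t$ and $y_0=\beta\log(1/\epsilon)$. Taking logarithms gives
$$y_0=y+2\beta\log(1+y).$$
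Hence $y_0/3\le y\le y_0\le(1-\kappa)\ell$.

Apply Lemma D.1 with $z=e^{-t}/B$ for the upper bound and $z=Be^{-t}$ for the lower bound. Since $\epsilon e^t=\psi(y)$, Proposition C.1(iii) gives
$$W(\epsilon)\asymp\psi(y)=e^{-y_0}(1+y)^{-2(1-\beta)}\asymp\epsilon^\beta(1+y_0)^{-2(1-\beta)}.$$
This is (2).

In this range, $\sqrt{W(\epsilon)}\ge cK^{(-1+\kappa)/2}/\ell$. By Proposition C.1(ii), measuring distance to $f^*_{\rm unif}$ changes $\sqrt{W(\epsilon)}$ by at most $C\ell^{3/2}K^{-1/2}$, which is of smaller order. □

*Proof of Theorem 3.3.* The upper bounds follow from Proposition C.1(i), Lemma D.1 and the definition of $\Gamma$.

Take $\theta t=(1-\kappa)\ell$ in Proposition C.1(iii). With $z=BK^{-(1-\kappa)/\theta}$, it gives $\nu(L\le z)\ge cK^{-1+\kappa}/\ell^2>0$. Hence $\Gamma\ge c/z$, and
$$W(\epsilon)\ge c\min\{K^{-1+\kappa}/\ell^2,\ \epsilon K^{(1-\kappa)/\theta}\}.$$
Since $1/\beta=1+1/\theta$, the condition $\epsilon^\beta<K^{-1+\kappa}$ is equivalent to $\epsilon K^{(1-\kappa)/\theta}<K^{-1+\kappa}$. The stated lower bound on $W$ follows. □

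*Proof of Corollary 3.4.* Since $\beta\asymp(1+n/K)^{-1}$, the stated condition is equivalent to $\epsilon^\beta\to0$. Theorem 3.2 with $\kappa=1/2$ and the monotonicity of $W$ give $W(\epsilon)\le C\max\{\epsilon^\beta,K^{-1/2}\}$ w.h.p. Conversely, along any subsequence on which $\epsilon^\beta$ is bounded below, (2) bounds $W(\epsilon)$ below w.h.p. □

### D.2 Proof of Theorem 3.5

Here $\theta\to\lambda_*/\lambda$. Thus Lemma C.5 applies, and $n^2\rho_K(\tau)\asymp L_\tau\asymp S_\tau$ on $\mathcal T$.

**Dynamics.** The flow decouples over types. For any type of length $n$, the error $d_\tau=f_U(\tau)-f_K^*(\tau)$ obeys
$$\dot d_\tau=-n^2\rho_K(\tau)\,f_U(\tau)(1-f_U(\tau))\,d_\tau.$$
So $f_U(\tau)$ moves monotonically from $1/2$ toward $f_K^*(\tau)$. In particular, $\mathcal M(f_U)$ and $\epsilon(f_U)$ are nonincreasing.

By Proposition C.1(ii), $f_U(1-f_U)\asymp1$ on $\mathcal T$, and $|d_\tau(0)|\ge c$ on $\mathcal C$. Hence
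$$d_\tau(U)^2\le e^{-cUS_\tau}\ \text{ on }\mathcal T,\qquad d_\tau(U)^2\ge ce^{-CUS_\tau}\ \text{ on }\mathcal C.\tag{11}$$

**(i) Test error.** By (11),
$$c\Lambda_{\mathcal C}(\log U+C)\le\mathcal M(f_U)\le\Lambda_{\mathcal T}(\log U-C).$$
Lemma C.5 with $\kappa/2$ gives $\mathcal M(f_U)\asymp\psi(\theta\log U)$ in the stated range. When $\log U<C$, the upper bound follows from $\mathcal M\le1$.

**Upper bound on the excess risk.** Consider any type of length $n$, regular or not. Since $f_U$ lies between $f_K^*$ and $1/2$, we have $f_U(1-f_U)\ge|d_\tau|/2$. Integrating the differential equation gives
$$|d_\tau(U)|\le\frac{2}{n^2\rho_K(\tau)U}.$$
By (4), $\mathrm{kl}(f_K^*,f_U)\le2|d_\tau|$. Each of the at most $4n^2$ types thus contributes at most $4/(n^2U)$, and $\epsilon(f_U)\le16/U$.

**Lower bound on the excess risk.** The excess risk also counts irregular prompts, some of which are learned more slowly. Fix $\eta'\in(0,\eta)$ so small that
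$$\theta'=4\pi\eta'(1-\eta')K/n\le\min\{\kappa/3,\theta/8\}.$$
Primes denote objects defined with $(\eta',\gamma)$. All preceding results apply to them, and $\theta'\asymp1$. By (4) and (11), with $e^t=CU$,
$$\epsilon(f_U)\ge c\sum_{\tau\in\mathcal C'}\nu'(\tau)S_\tau\exp(-e^tS_\tau).\tag{12}$$
For $D\ge1$ and $x\ge0$, we have $Dxe^{-x}\ge e^{-x}-e^{-Dx}$. The sum in (12) is therefore at least
$$\frac{\Lambda'_{\mathcal C'}(t)-\Lambda'_{\mathcal C'}(t+\log D)}{De^t}.$$
If $1\le U\le K^{4/\theta}$, then $\theta'\log U\le\ell/2$, so Lemma C.5 applies with parameter $1/4$. By (3), a large constant $D$ makes the subtracted term at most half of the first. Thus
$$\epsilon(f_U)\ge cU^{-1}\psi(\theta'\log U)\ge cU^{-1-\kappa}\qquad(1\le U\le K^{4/\theta}).\tag{13}$$
This completes (i).

**(ii)** The assertion does not involve $\kappa$, and $\lim\theta>1$. We may therefore take $\kappa\le1/2$ so small that $(1+\kappa)(1+2\kappa)\le(1-\kappa)\theta$ for large $K$. Put $U_1=K^{(1-\kappa)/\theta}$ and $U_2=K^{(1+2\kappa)/\theta}$.

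For $U\le1$, we have $\epsilon(f_U)\ge\epsilon(f_1)\ge c\ge c\mathcal M(f_U)$. For $1\le U\le U_1$, use (i) and $\theta\ge1+\kappa$. For $U_1\le U\le U_2$, monotonicity and (13) give
$$\mathcal M(f_U)\le CK^{-(1-\kappa)}\le CU_2^{-1-\kappa}\le C'\epsilon(f_U).$$

Finally, let $U\ge U_2$. Lemma C.5 gives $\Lambda'_{\mathcal C'}(3\ell/\theta)\ge1/K$. So some $\tau\in\mathcal C'$ has $S_\tau\le\ell K^{-3/\theta}\le K^{-2/\theta}$. Proposition C.1(i), applied with $\eta'$, gives $S_\tau\ge K^{-C}$. Keeping only this term in (12),
$$\epsilon(f_U)\ge K^{-C}\exp(-CUK^{-2/\theta}).$$
Put $z=UK^{-(1+\kappa)/\theta}\ge K^{\kappa/\theta}$. By (11) and Proposition C.1(i), $\mathcal M(f_U)\le e^{-cz}$. Hence, for large $K$,
$$\frac{\mathcal M(f_U)}{\epsilon(f_U)}\le K^C\exp\big(-cz+CzK^{-(1-\kappa)/\theta}\big)\le1.$$

**(iii)** By (i), $\mathcal M(f_U)/\epsilon(f_U)\ge cU^{1-\theta}/(1+\log U)^2$. Substitute $U=K^{(1-\kappa)/\theta}$ and use $1/\theta\ge\lambda/\lambda_*$. □
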